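# Estimation with Fake Features under Non-linear Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hellkvist, Özçelikkale and Ahlén computed the expected error of a linear estimator that uses fake features, for data from a linear system with white noise. We remove this assumption on the system: given the Gaussian features, the observations may have an arbitrary conditional distribution. We obtain the exact finite-sample mean and the entire covariance matrix of the estimate, on both sides of the interpolation threshold. In the underparametrized regime, the features may have any covariance. The formula shows that treating the non-linearity as noise gives a relative error of order $p_S^{-1/2}$, where $p_S$ is the number of true features in the model, and this order is sharp. For a non-zero assumed noise level, we prove a dimension-free comparison with the linear system under arbitrary true and assumed covariances. We also determine the optimal assumed noise level of the linear system for every number of fake features, which was left open.

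## I. Introduction

This paper concerns linear estimation from data that need not come from a linear system. An estimator is built from the model $y\approx A_Sx_S+A_Fx_F$, where $A_S\in\mathbb R^{n\times p_S}$ holds true features and $A_F\in\mathbb R^{n\times p_F}$ holds fake features, which are unrelated to $y$. The observations themselves may be quantized, may depend non-linearly on any number of features, or may contain signal-dependent noise.

Hellkvist, Özçelikkale and Ahlén [1] treated the linear system $y=A_Sx_S+A_Cx_C+v$ with standard Gaussian features, where $A_C$ is missing from the model. The exact output error was already known [2], [3]. Their main theorem gives the exact mean squared error (MSE) of the block $x_S$, which behaves differently and can be reduced by fake features. They list non-linear mismatch, general covariances, and the optimal assumed noise level for general $p_F$ as open directions. Their follow-up [4] gives a high-probability bound, again for the linear system.

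The principle that a non-linearity acts like additional noise goes back to Brillinger [5]. For single-index observations, Plan and Vershynin [6] proved finite-sample upper bounds, and Thrampoulidis, Abbasi and Hassibi [7] proved an asymptotic equivalence with the linear model. For general responses, White's sandwich formula [8] gives the limiting covariance of least squares in fixed dimension, and Mourtada [9] gives finite-sample upper bounds. Non-asymptotic approximations of the ridge test error are given in [10], [11]. The latter allows non-linear targets, under concentration and moment-growth conditions and with independent additive noise. All of these results are limits, bounds or approximations.

It is also known that irrelevant or weak features can make zero regularization optimal [12], [13], and the sign of the optimal penalty has been studied in the proportional limit [14]. For the MSE of $x_S$ at finite size, [1, Lemma 1] gives the optimum when $p_F=0$, and an approximation when $n\gg p_S+p_F$.

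Our contributions are the following:

- We extend the main theorem of [1] from the linear system to an arbitrary system, and from the MSE to the full covariance matrix. The result is exact in both regimes (Theorem 1). For least squares it holds for every feature covariance (Corollary 1).
- We find the sharp accuracy of the formula of [1] for non-linear systems, uniformly in $n$ and $p_F$ (Corollary 2).
- For a non-zero assumed noise level, we bound the effect of the non-linearity independently of the dimensions and the feature covariance (Theorem 2).
- We show that the optimal assumed noise level is unique, characterize it, and give a closed-form condition for it to be zero (Theorem 3).

Section II states the problem. Sections III and IV treat zero and non-zero assumed noise levels. Section V gives examples, and Sections VI and VII conclude. Proofs are in the Appendix.

**Notation:** $A^+$ is the pseudoinverse, $\|\cdot\|$ the Euclidean, spectral or $L^2$ norm, and $\|\cdot\|_F$ the Frobenius norm. The trace over the first $p_S$ coordinates is $\operatorname{tr}_S$. The standard $k\times k$ Wishart law with $\nu$ degrees of freedom is $W_k(\nu)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

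## II. Problem Statement

### A. The Underlying System

The data are $n$ independent copies $(\bar a_i,y_i)$ of a pair $(\bar a,y)$. Here $\bar a=(a_S,a_F)\sim\mathcal N(0,K_a)$ has dimension $\bar p=p_S+p_F$, with $p_S\ge1$ and $K_a\succ0$. The conditional law of $y$ given $\bar a$ is arbitrary, subject to $\mathbb Ey^2<\infty$. Missing features are absorbed into this law.

The unknowns are the coefficients of the best linear predictor:
$$\bar x=(x_S,x_F)=K_a^{-1}\mathbb E[\bar ay].$$
We write
$$e=y-\bar a^T\bar x,\qquad \sigma^2=\mathbb Ee^2,\qquad \kappa=(\mathbb Ee^4)^{1/2}/\sigma^2\ge1,$$
and assume $\sigma>0$. The features $a_F$ are *fake* if they are independent of $(a_S,y)$, in which case $x_F=0$. Theorems 1 and 2 do not require this.

### B. The Estimator and the Expected MSE

Let $\bar A$ have rows $\bar a_i^T$ and let $\mathbf y=(y_i)$. With assumed prior covariance $\hat K\succeq0$ and assumed noise variance $\lambda\ge0$, the estimator of [1] and its expected MSE are
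$$\hat x=\hat K\bar A^T(\bar A\hat K\bar A^T+\lambda I)^+\mathbf y,\qquad \varepsilon_S=\mathbb E\|\hat x_S-x_S\|^2 .$$
We write $\varepsilon_S^{\rm lin}$ for the MSE obtained when $e$ is replaced by zero-mean noise of variance $\sigma^2$, independent of $\bar a$. Put
$$m=\max(n,\bar p),\quad t=\frac nm,\quad \delta=|n-\bar p|-1,\quad \gamma=\frac{n(m-n)}{(m-1)m(m+2)} .$$
For $K_a=\hat K=I$, $\lambda=0$ and $\delta\ge1$, [1, Theorem 1] reads
$$\varepsilon_S^{\rm lin}=(1-t-p_F\gamma)\|x_S\|^2+\frac{t\,p_S\,\sigma^2}{\delta}.\tag{1}$$
In [1] the unknowns are random. This replaces $\|x_S\|^2$ by $\operatorname{tr}K_{x_S}$ and $\sigma^2$ by $\operatorname{tr}K_{x_C}+\sigma_v^2$. The error reported there also includes the constant $\operatorname{tr}K_{x_C}$.

## III. Expected MSE under Non-linear Misspecification

We describe both regimes on the unit sphere of $\mathbb R^m$. Append $m-\bar p$ independent standard Gaussian coordinates to $\bar a$, and call the result $\tilde a$. These coordinates appear only in the analysis. Let $\rho=\|\tilde a\|$, $u=\tilde a/\rho$ and $\bar u=\bar a/\rho$. Define
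$$\beta=m\,\mathbb E\Big[\frac{\bar ay}{\rho^2}\Big],\qquad r=\frac{y-\bar a^T\beta}{\rho},\qquad \tau=(m-2)\,\mathbb Er^2,$$
$$H=\mathbb E\Big[r^2\Big(\bar u\bar u^T-\frac Im\Big)\Big],\qquad T=\mathbb E\big[r\,(\beta^T\bar u)\,\bar u\bar u^T\big].$$
For two independent copies $(u_1,r_1)$ and $(u_2,r_2)$, let
$$c=u_1^Tu_2,\quad \omega_1=\frac{\bar u_1-c\bar u_2}{1-c^2},\quad \omega_2=\frac{\bar u_2-c\bar u_1}{1-c^2},\quad \Pi=\bar u_1\omega_1^T+\bar u_2\omega_2^T .$$
Thus $\Pi$ is the leading $\bar p\times\bar p$ block of the projection onto the span of $u_1,u_2$.

**Theorem 1.** *Let $K_a=\hat K=I$, $\lambda=0$, $\delta\ge1$, $m\ge4$ and $\mathbb E[y^2/\rho^2]<\infty$. Then $\mathbb E\hat x=t\beta$ and*
$$\operatorname{Cov}(\hat x)=\frac{t\tau}{\delta}I+\gamma\Big(\|\beta\|^2I+\frac{m-2}{m}\beta\beta^T\Big)+n\tilde H+\frac{2n(m-n)}{m-1}T+R,\tag{2}$$
*where*
$$R=n(n-1)\,\mathbb E[r_1r_2M],\qquad M=\omega_1\omega_2^T-\frac{c}{\delta(1-c^2)}\,\Phi .$$
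*If $n>\bar p+1$, then*
$$\tilde H=H+\frac{(\operatorname{tr}H)I-H}{\delta},\qquad \Phi=(\operatorname{tr}\Pi-1)I-(\operatorname{tr}\Pi)\Pi+\Pi^2 .$$
*If $\bar p>n+1$, then*
$$\tilde H=\Big(1-\frac{n-1}{(m-1)\delta}\Big)H,\qquad \Phi=\frac{n-2}{m-2}(I-\Pi).$$
*In both regimes,*
$$\|R\|\lesssim\frac1m\cdot\frac{t\tau}{\delta}.\tag{3}$$

Proof: See Appendix B.

In particular, $\varepsilon_S=\|t\beta_S-x_S\|^2+\operatorname{tr}_S\operatorname{Cov}(\hat x)$ is known exactly. We make four observations.

1. For a linear system, $\beta=\bar x$, $\tau=\sigma^2$ and $H=T=R=0$. The trace over $S$ gives (1), and the trace over $F$ gives [1, Theorem 3]. The condition $m\ge4$ excludes only $\{n,\bar p\}=\{1,3\}$.
2. The matrix $H$ measures how the residual power depends on the direction of the features. The matrix $T$ couples the linear and cubic parts of the system, and it contributes only under overparametrization.
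3. Every term except $R$ is computed from a single data point. By (3), $R$ is smaller than the first term of (2) by a factor of order $m$, even next to the interpolation peak.
4. With fake features, the moment condition is automatic when $m\ge p_S+3$, since at least three coordinates of $\tilde a$ are then independent of $y$.

### A. Effect of the Feature Covariance

If $n>\bar p+1$ and $\bar A=ZK_a^{1/2}$, then $\bar A^+=K_a^{-1/2}Z^+$. This proves the following finite-sample counterpart of the sandwich formula.

**Corollary 1.** *Let $n>\bar p+1$, let $K_a\succ0$ be arbitrary, and suppose that $(K_a^{-1/2}\bar a,y)$ satisfies the conditions of Theorem 1. With all quantities computed from this pair,*
$$\mathbb E\hat x=K_a^{-1/2}\beta,\qquad \operatorname{Cov}(\hat x)=K_a^{-1/2}\Big(\frac\tau\delta I+n\tilde H+R\Big)K_a^{-1/2}.$$

### B. Accuracy of the Linear Formula

**Corollary 2.** *In the setting of Theorem 1, let $a_F$ be fake, $m\ge5$ and $\kappa<\infty$. Then*
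$$|\varepsilon_S-\varepsilon_S^{\rm lin}|\lesssim\frac{\kappa}{\sqrt{p_S}}\;\varepsilon_S^{\rm lin}.$$

Proof: See Appendix C.

**Remark 1.** The bound is uniform in $n$ and $p_F$. When $p_S\gg\kappa^2$, every constant-factor gain from fake features predicted by (1) therefore also occurs for the non-linear system.

## IV. Non-linear Misspecification and the Assumed Noise Level

We now let $\lambda>0$, and allow both $K_a$ and $\hat K$ to be arbitrary. Let $\hat K_S$ be the leading $p_S\times p_S$ block of $\hat K$.

**Theorem 2.** *If $\kappa<\infty$, then for all $n$, $p_S$, $p_F$, $K_a\succ0$, $\hat K\succeq0$ and $\lambda>0$,*
$$\Big|\sqrt{\varepsilon_S}-\sqrt{\varepsilon_S^{\rm lin}}\Big|\le30\,\kappa\,\sigma\sqrt{\|\hat K_S\|/\lambda}.$$

Proof: See Appendix D.

For $\hat K=I$ and $\lambda$ proportional to $n$, the difference decays as $n^{-1/2}$ in every dimension. Expressions for the linear system, such as [1, Theorem 2], carry over with this error.

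### A. Optimal Noise Level with Fake Features

It remains to tune the linear system. Let $K_a=\hat K=I$, $x_F=0$, $x_S\ne0$ and $\bar p\ge2$. With $s_i$ the eigenvalues of $\bar A^T\bar A$, define
$$\mu_k(\lambda)=\mathbb E\sum_i\frac{s_i}{(s_i+\lambda)^k},\qquad g(\lambda)=\mu_1-(\lambda+n-\bar p-1)\mu_2,$$
$$\Psi(\lambda)=\frac{(p_S(\bar p+1)-2)\lambda+p_F\,g/(2\mu_3)}{(\bar p-1)(\bar p+2)},\qquad \lambda_0=\frac{p_S\sigma^2}{\|x_S\|^2}.$$
By [1, Lemma 1], $\lambda_0$ is optimal when $p_F=0$.

**Theorem 3.** *The function $\Psi$ increases strictly on $(0,\infty)$ from*
$$\Psi_0=\frac{p_F(\bar p-n)^2\max(\bar p-n-3,\,0)}{(\bar p-1)^2(\bar p+2)}$$
*to infinity. The error $\varepsilon_S^{\rm lin}$ has a unique minimizer $\lambda_*\in[0,\infty)$, and it is strictly decreasing before $\lambda_*$ and strictly increasing after it. If $\lambda_0\le\Psi_0$, then $\lambda_*=0$. Otherwise, $\lambda_*$ is the unique positive solution of $\Psi(\lambda)=\lambda_0$.*

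Proof: See Appendix E.

**Remark 2.** $\Psi_0$ is non-decreasing and unbounded in $p_F$. Hence there is an exact number of fake features from which onwards it is optimal to assume that there is no noise.

## V. Examples

### A. Sharpness of the Bounds

*The order in (3).* Let $\bar p=1$ and $y=a^3$, so that $\hat x=\sum a_i^4/\sum a_i^2$ and $\beta=3n/(n+2)$. Moments of the uniform law on the sphere give
$$\operatorname{Var}\hat x=\frac{n(9n+96)}{(n+4)(n+6)}-\frac{9n^2}{(n+2)^2}.$$
The terms of (2) other than $R$ sum to
$$n\,\mathbb E[r^2\bar u^2]=\frac{105n}{(n+4)(n+6)}-\frac{90n^2}{(n+2)^2(n+4)}+\frac{27n^2}{(n+2)^3}.$$
Subtracting gives $R\sim108/n^2$. Since $\tau\to6$, we have $R\sim(18/n)\,\tau/\delta$.

*The order in Corollary 2.* Let $y$ be the indicator of $\|a_S\|^2>p_S$. Then $\beta$, $\bar x$, $T$ and $R$ vanish by symmetry, and $\kappa$ is bounded in $p_S$. As $n\to\infty$, (2) gives
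$$\varepsilon_S/\varepsilon_S^{\rm lin}\to\mathbb E[\chi^2_{p_S}\mid\chi^2_{p_S}>p_S]/p_S .$$
This exceeds one by a quantity of order $p_S^{-1/2}$.

*The order in Theorem 2.* Let $\bar p=1$, $K_a=\hat K=1$, $y=|a|$ and $\lambda=n$. Then $n\varepsilon_S\to3/4$, while $n\varepsilon_S^{\rm lin}\to1/4$.

### B. The Critical Number of Fake Features

The noise-level experiment of [1] uses $n=200$, $p_S=100$ and $\lambda_0=100$, and reports an optimum near zero at $p_F=500$. Here $\Psi_0\approx99.89$ at $p_F=425$ and $\Psi_0\approx100.48$ at $p_F=426$. The optimum is therefore exactly zero if and only if $p_F\ge426$.

## VI. Discussions

Theorem 1 identifies what is lost when a non-linearity is replaced by white noise. The loss is small for a large block of unknowns. For an individual coefficient it can be of leading order, as the second example shows.

Our results rely on Gaussian features. In the overparametrized regime, the exact formula also requires them to be isotropic. For $\lambda>0$, the non-linear system is covered by a bound rather than an identity, and Theorem 3 concerns the linear system.

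## VII. Conclusions

We have computed the exact mean and covariance of the estimator with fake features when the assumed noise level is zero and the underlying system is arbitrary. The formula of [1] is the linear special case, and it remains accurate to the sharp order $p_S^{-1/2}$. We have also reduced the regularized non-linear problem to the linear one, and solved the noise-level tuning problem posed in [1].

## Appendix

### A. Preliminaries

For a standard Gaussian $N\times k$ matrix $B$ with $N>k+1$, we have $\mathbb E(B^TB)^{-1}=I/(N-k-1)$ [15, Ch. 3]. When $K_a=I$, the variables $\rho$ and $u$ are independent, $u$ is uniform on the sphere, and $\rho^2\sim\chi^2_m$.

For a $2\times2$ matrix $X$, write $\mathsf d(X)=X_{11}-X_{22}$.

**Lemma 1.** *Let $\Gamma=\operatorname{diag}(k_1,k_2)\succ0$, $V\sim W_2(\nu)$ with $\nu\ge2$, and $G=(\Gamma+V)^{-1}$. Then*
$$\mathbb E\,\mathsf d(\Gamma G^2)=\mathbb E[(\operatorname{tr}(G\Gamma)-1)\,\mathsf d(G)],\tag{4}$$
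$$(\nu-1)(k_1-k_2)\,\mathbb EG_{12}^2=-\mathbb E[\det(I-G\Gamma)\,\mathsf d(G)].\tag{5}$$

Proof: See Appendix F.

For a kernel $F$ on the sphere, write $\langle F;\psi,\psi'\rangle=\mathbb E[F(u_1,u_2)\psi(u_1)\psi'(u_2)]$. Let $F_j=c^j/(1-c^2)^2$ for $j=0,\dots,3$.

**Lemma 2.** *Let $m\ge6$ and let $\psi,\psi'$ be square integrable.*

*(i) If $\psi$ has no spherical harmonics of degree below $\ell$, where $\ell\in\{1,2,3\}$, then $|\langle F_j;\psi,\psi'\rangle|\lesssim m^{-\ell}\|\psi\|\|\psi'\|$.*

*(ii) For an orthogonal projection $Q$ and $j\le2$, we have $0\le\langle F_j\,u_1^TQu_2;\psi,\psi\rangle\le\langle F_{j+1};\psi,\psi\rangle$.*

Proof: See Appendix G.

### B. Proof of Theorem 1

We have $\mathbb E[ru]=0$. For the first $\bar p$ coordinates this follows from the definition of $\beta$, and for the others from sign symmetry. Let $w_i$ be the columns of $\bar A^+$, let $P=\bar A^+\bar A$, and let $\epsilon_i=y_i-\bar a_i^T\beta=\rho_ir_i$. Then
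$$\hat x=P\beta+\sum_i\epsilon_iw_i.\tag{6}$$
Since the data points are independent and exchangeable, we only need moments of $P,w_1,w_2$ conditional on the first $k\in\{1,2\}$ rows.

All expectations below converge absolutely. The one-row formulas show that $\epsilon_1w_1\in L^2$. Moreover, $\|M\|\lesssim(1-c^2)^{-1}$ and
$$\mathbb E\frac{|r_1r_2|}{1-c^2}\le\frac{m-2}{m-3}\,\mathbb Er^2.\tag{7}$$

Condition on the first $k$ rows, and rotate $\mathbb R^{\bar p}$ so that
$$\bar A=\begin{bmatrix}L&0\\B_1&B_2\end{bmatrix},\qquad L\in\mathbb R^{k\times k}.$$
The matrices $B_1,B_2$ are independent and standard Gaussian. Put $\Xi=B_2^+B_1$. Then, for every fixed $k\times k$ matrix $X$,
$$\mathbb E[\Xi\mid B_2]=0,\qquad \mathbb E[\Xi X\Xi^T]=(\operatorname{tr}X)\,\mathbb E(B_2^TB_2)^+ .\tag{8}$$
The case $k=2$ is not needed if $n=1$. It is treated separately below if $\bar p=1$.

**1) The case $\bar p>n+1$.** Solving the minimum-norm problem gives
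$$[w_1,\dots,w_k]=\begin{bmatrix}I\\-\Xi\end{bmatrix}L^{-1},\qquad P=\operatorname{diag}(I_k,B_2^+B_2).$$
By rotational invariance and the inverse Wishart mean,
$$\mathbb E(B_2^TB_2)^+=\frac{n-k}{(m-k)\delta}I,\qquad \mathbb E[B_2^+B_2]=\frac{n-k}{m-k}I .$$
For $k=1$, dropping the index on $u$ and $\rho$, we obtain $\mathbb E[w_1\mid\bar a_1]=u/\rho$ and
$$\mathbb E[w_1w_1^T\mid\bar a_1]=\rho^{-2}\Big(uu^T+\frac{n-1}{(m-1)\delta}(I-uu^T)\Big),$$
$$\mathbb E[w_1(P\beta)^T\mid\bar a_1]=\rho^{-1}\Big(\frac{m-n}{m-1}(\beta^Tu)uu^T+\frac{n-1}{m-1}u\beta^T\Big).$$
Since $\mathbb E[ru]=0$, the sum in (6) has mean zero, and so $\mathbb E\hat x=t\beta$. Using $\delta+n-1=m-2$, the diagonal terms of its second moment total $(t\tau/\delta)I+n\tilde H$. Its cross terms with $P\beta$ total $2n(m-n)T/(m-1)$.

For $k=2$, the pseudoinverse of the first two rows has columns $\omega_i/\rho_i$, and $\omega_1^T\omega_2=-c/(1-c^2)$. By (8),
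$$\mathbb E[w_1w_2^T\mid\bar a_1,\bar a_2]=M/(\rho_1\rho_2).$$
The off-diagonal terms therefore total $R$.

Finally, for unit $\beta$ we have $P\beta=b\beta+\sqrt{b(1-b)}\,\zeta$. Here $b\sim\mathrm{Beta}(\frac n2,\frac{m-n}2)$, and $\zeta$ is an independent uniform unit vector orthogonal to $\beta$. Since $\mathbb E[b(1-b)]=(m-1)\gamma$ and $\operatorname{Var}b=2(m-1)\gamma/m$, the covariance of $P\beta$ is the second term of (2).

**2) The case $n>\bar p+1$.** Now $P=I$, $t=1$ and $\gamma=0$. Let $\nu=n-\bar p=\delta+1$. Choose the rotation so that $L=O\Gamma^{1/2}$, with $O$ orthogonal and $\Gamma$ diagonal. Eliminating the last $\bar p-k$ unknowns from the least-squares problem gives
$$[w_1,\dots,w_k]=\begin{bmatrix}I\\-\Xi\end{bmatrix}G\,\Gamma^{1/2}O^T,\qquad G=(\Gamma+V)^{-1}.$$
Here $V=B_1^T(I-B_2B_2^+)B_1\sim W_k(\nu)$ is independent of $\Xi$, and $\mathbb E(B_2^TB_2)^{-1}=I/\delta$.

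Exactly $\nu$ coordinates were appended to each row. The Gram matrix of $\tilde a_1,\dots,\tilde a_k$ is therefore $O(\Gamma+V')O^T$, with $V'\sim W_k(\nu)$. We may thus use the same letter $G$ in expectations over the appended coordinates.

For $k=1$, $G$ has the conditional law of $\rho^{-2}$. Hence $\mathbb E[w_1\mid\bar a_1]=\mathbb E[\bar u/\rho\mid\bar a_1]$ and
$$\mathbb E[w_1w_1^T\mid\bar a_1]=\mathbb E\Big[\rho^{-2}\Big(\bar u\bar u^T+\frac{\|\bar u\|^2I-\bar u\bar u^T}{\delta}\Big)\,\Big|\,\bar a_1\Big].$$
It follows that $\mathbb E\hat x=\beta$. Using $\delta+\bar p-1=n-2$, the diagonal terms total $(\tau/\delta)I+n\tilde H$.

For $k=2$, it suffices to show that for every symmetric $Q$,
$$\mathbb E[w_1^TQw_2\mid\bar a_1,\bar a_2]=\mathbb E\Big[\frac{\operatorname{tr}(QM)}{\rho_1\rho_2}\,\Big|\,\bar a_1,\bar a_2\Big].\tag{9}$$
Let $Q_L$ be the leading $2\times2$ block of $Q$ in the rotated coordinates. By (8), the left side is $(OXO^T)_{12}$, where
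$$X=\Gamma^{1/2}\,\mathbb E[GQ_LG]\,\Gamma^{1/2}+\frac{\operatorname{tr}Q-\operatorname{tr}Q_L}{\delta}\,\Gamma^{1/2}\,\mathbb E[G^2]\,\Gamma^{1/2}.$$
On the right side, we have
$$\Big[\frac{\omega_1}{\rho_1},\frac{\omega_2}{\rho_2}\Big]=\begin{bmatrix}\Gamma^{1/2}\\0\end{bmatrix}GO^T,\qquad \frac{-c}{(1-c^2)\rho_1\rho_2}=(OGO^T)_{12},$$
and $\Pi=\operatorname{diag}(\Gamma^{1/2}G\Gamma^{1/2},0)$. The Cayley–Hamilton theorem gives $(\operatorname{tr}\Pi)\Pi-\Pi^2=\det(G\Gamma)\operatorname{diag}(I_2,0)$. The right side of (9) is therefore $(OX'O^T)_{12}$, where
$$X'=\mathbb E[G\Gamma^{1/2}Q_L\Gamma^{1/2}G]+\frac1\delta\,\mathbb E\Big[\big((\operatorname{tr}(G\Gamma)-1)\operatorname{tr}Q-\det(G\Gamma)\operatorname{tr}Q_L\big)G\Big].$$

We show that $X-X'$ is a multiple of $I_2$, which implies (9). Terms that are odd in $G_{12}$ have mean zero. Hence
$$X_{12}=X'_{12}=\sqrt{k_1k_2}\,Q_{12}\,\mathbb E[G_{11}G_{22}+G_{12}^2].$$
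The first terms of $X$ and $X'$ contribute $(k_1-k_2)\,\mathbb EG_{12}^2\operatorname{tr}Q_L$ to $\mathsf d(X-X')$. By (4), the terms containing $\operatorname{tr}Q$ cancel. Since $\det(I-G\Gamma)=1-\operatorname{tr}(G\Gamma)+\det(G\Gamma)$, what remains is
$$\mathsf d(X-X')=\operatorname{tr}Q_L\Big((k_1-k_2)\,\mathbb EG_{12}^2+\frac1\delta\,\mathbb E[\det(I-G\Gamma)\,\mathsf d(G)]\Big).$$
This vanishes by (5).

If $\bar p=1$, take $k_1=\bar a_1^2+\bar a_2^2$, $k_2=0$ and $Q_L=\operatorname{diag}(Q,0)$. The expression for $X'$ is unchanged. The expression for $X$ also holds, because $1/G_{11}\sim k_1+\chi^2_{n-2}$ has the conditional law of $\bar A^T\bar A$. The identity just proved extends to $k_2=0$ by dominated convergence. Indeed, the integrands are $O(|Q|\operatorname{tr}G)$, and
$$\operatorname{tr}G\le\frac1{k_1}+\frac{k_1+V_{11}}{k_1V_{22}},$$
which is integrable since $\nu=n-1\ge3$. This completes the proof of (2).

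**3) The bound on $R$.** For $m\in\{4,5\}$, (3) follows from (7), so let $m\ge6$. The kernel $M$ is odd in each of $u_1,u_2$. We may therefore replace $r_i$ by $\phi(u_i)$, where $\phi$ is the odd part of $\mathbb E[r\mid u]$. Since $\mathbb E[ru]=0$, the function $\phi$ has no harmonics of degree below 3. Also, $\|\phi\|^2\le\tau/(m-2)$.

Fix a unit vector $\xi\in\mathbb R^{\bar p}$. Put $z_i=\xi^T\bar u_i$, $q_i=\|\bar u_i\|^2$, $b=\bar u_1^T\bar u_2$ and $h=c/(1-c^2)=F_1-F_3$. Direct expansion gives
$$\begin{aligned}
\xi^T\omega_1\omega_2^T\xi&=(F_0+F_2)z_1z_2-F_1(z_1^2+z_2^2),\\
h\,\xi^T\Pi\xi&=F_1(z_1^2+z_2^2)-2F_2z_1z_2,\\
h\operatorname{tr}\Pi&=F_1(q_1+q_2)-2F_2b,\\
h\,\xi^T\big((\operatorname{tr}\Pi)\Pi-\Pi^2\big)\xi&=F_1(q_1z_2^2+q_2z_1^2-2bz_1z_2).
\end{aligned}$$
Both $z_1z_2$ and $b$ have the form $u_1^TQu_2$ with $Q$ a projection, and $|z_i|,q_i\le1$. By Lemma 2, pairing $h$ or any of the first three kernels with $(\phi,\phi)$ gives $O(m^{-3}\|\phi\|^2)$.

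For the fourth kernel, note that $z\phi$ is even and has mean zero. Hence
$$0\le\langle F_1b;z\phi,z\phi\rangle\le\langle F_2;z\phi,z\phi\rangle\lesssim m^{-2}\|\phi\|^2.$$
The function $z^2\phi$ is odd. By Hölder's inequality, its linear part has norm at most $(m\,\mathbb Ez^6)^{1/2}\|\phi\|\le\sqrt{15}\,\|\phi\|/m$. Applying Lemma 2(i) separately to this part and to the rest gives $|\langle F_1;z^2\phi,q\phi\rangle|\lesssim m^{-2}\|\phi\|^2$.

Since $\delta\le m$ and $n\le m$, we conclude that
$$|\xi^TR\xi|\lesssim n^2\Big(\frac1{m^3}+\frac1{m^2\delta}\Big)\frac\tau m\lesssim\frac1m\cdot\frac{t\tau}\delta .$$
As $R$ is symmetric, (3) follows. ∎

### C. Proof of Corollary 2

Let $V_0=tp_S\sigma^2/\delta$ and $B(z)=\mathbb E\|(Pz-\bar x)_S\|^2$. Then $\varepsilon_S^{\rm lin}=B(\bar x)+V_0$, and $B(\bar x)\ge(1-t)^2\|\bar x\|^2$ by Jensen's inequality. Theorem 1 gives
$$\varepsilon_S=B(\beta)+\frac{tp_S\tau}\delta+\operatorname{tr}_S\Big(n\tilde H+\frac{2n(m-n)}{m-1}T+R\Big).$$
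We compare the terms, using $\delta\le m-2$ and $p_S\le m$.

*The term $B(\beta)$.* Let $\Delta=\beta-\bar x=\mathbb E[\bar ae(m\rho^{-2}-1)]$. The Cauchy–Schwarz inequality in each direction gives
$$\|\Delta\|^2\le\frac{\sigma^2}m\,\mathbb E[\rho^2(m\rho^{-2}-1)^2]=\frac{2\sigma^2}{m-2}.$$
Hence $|\sqrt{B(\beta)}-\sqrt{B(\bar x)}|\le\sqrt t\,\|\Delta\|\le\sqrt{2V_0/p_S}$.

*The terms $\tau$ and $R$.* We have $r=e/\rho-\bar u^T\Delta$ and $\mathbb Er^2=\mathbb E[e^2/\rho^2]-\|\Delta\|^2/m$. The variable $(m-2)/\rho^2$ has mean 1 and variance $2/(m-4)$. Thus $|\tau-\sigma^2|\lesssim\kappa\sigma^2/\sqrt m$. By (3), $|\operatorname{tr}_SR|\lesssim\kappa V_0/m$.

*The term $H$.* Let $\pi_k$ be the squared norm of the first $k$ coordinates of $u$. It has mean $k/m$ and variance at most $2k/m^2$. Using $r^2\le2e^2/\rho^2+2(\bar u^T\Delta)^2$, the independence of $\rho$ and $u$, and Cauchy–Schwarz, we get
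$$|\mathbb E[r^2(\pi_k-k/m)]|\lesssim\kappa\sigma^2\sqrt k/m^2 .$$
Taking $k=p_S$ and $k=\bar p$ gives $n|\operatorname{tr}_S\tilde H|\lesssim\kappa V_0/\sqrt{p_S}$ in both regimes.

*The term $T$.* For every constant $\pi_*$, we have $\operatorname{tr}_ST=\mathbb E[r(\beta^T\bar u)(\pi_{p_S}-\pi_*)]$. By symmetry $\beta_F=0$. Under the weight $(\beta^T\bar u)^2$, the variable $\pi_{p_S}$ is therefore $\mathrm{Beta}(\frac{p_S}2+1,\frac{m-p_S}2)$, or constant if $p_S=m$. Its variance is at most $6p_S/m^2$. Choosing $\pi_*$ as its mean gives $|\operatorname{tr}_ST|\lesssim\|\beta\|\sqrt{p_S\tau}/m^2$. Consequently,
$$\frac{n(m-n)}{m-1}|\operatorname{tr}_ST|\lesssim(1-t)\sqrt t\,\|\beta\|\sqrt{\frac{\kappa V_0}m}\le\big(\sqrt{B(\bar x)}+\sqrt{2V_0}\big)\sqrt{\frac{\kappa V_0}m}.$$

Each discrepancy is $O(\kappa\,\varepsilon_S^{\rm lin}/\sqrt{p_S})$. ∎

### D. Proof of Theorem 2

Write $\hat x_S=W\mathbf y$. The singular value decomposition of $\bar A\hat K^{1/2}$ gives $\|W\|^2\le\Lambda:=\|\hat K_S\|/(4\lambda)$. Put $d=W\bar A\bar x-x_S$, $b=W^Td$, $N=W^TW$ and $\mathbf e=(e_i)$. Then
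$$\varepsilon_S^{\rm lin}=\mathbb E\|d\|^2+\sigma^2\,\mathbb E\operatorname{tr}N,$$
$$\varepsilon_S-\varepsilon_S^{\rm lin}=\sum_i\mathbb E[N_{ii}(e_i^2-\sigma^2)]+2\,\mathbb E[b^T\mathbf e]+\sum_{i\ne j}\mathbb E[N_{ij}e_ie_j].$$
Let $Z=\bar AK_a^{-1/2}$ and $\mathcal F=(\mathbb E\|N\|_F^2)^{1/2}$. For orthogonal $O$, the map $Z\mapsto OZ$ preserves the law of $Z$ and sends $(b,N)$ to $(Ob,ONO^T)$.

*Diagonal terms.* Write $N=(\operatorname{tr}N/n)I+N^0$. The variables $e_i^2-\sigma^2$ are independent and centered, with variance at most $\kappa^2\sigma^4$. By invariance, $\mathbb E(N^0_{11})^2=2\,\mathbb E\|N^0\|_F^2/(n(n+2))$. The first sum is therefore bounded in absolute value by
$$\kappa\sigma^2\Big(\sqrt{\mathbb E(\operatorname{tr}N)^2/n}+\sqrt{2\,\mathbb E\|N^0\|_F^2}\Big)\le\sqrt3\,\kappa\sigma^2\mathcal F .$$

*Reduction of the other terms.* Let $f$ be the odd part of $z\mapsto\mathbb E[e\mid K_a^{-1/2}\bar a=z]$. Both $b_i$ and $N_{ij}$, $j\neq i$, are odd in the $i$th row $z_i$ of $Z$. We may thus replace $e_i$ by $f(z_i)$. Since $\mathbb E[\bar ae]=0$, the function $f$ has no Hermite components of degree below 3, and $\|f\|\le\sigma$.

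We use the following standard fact [16, Ch. 4]. Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $J$, and let $F$ have no Hermite components of degree below $k$. Then
$$|\mathbb E[F(X)F(X')]|\le\|J\|^k\|F\|^2 .$$

*Linear term.* Let $\theta,\eta$ be independent uniform unit vectors in $\mathbb R^n$. Invariance gives $\mathbb E[b^T\mathbf e]=n\,\mathbb E[b^TY]$, where $Y=\mathbb E_\theta[\theta f(Z^T\theta)]$. By the fact with $k=3$,
$$\mathbb E\|Y\|^2\le\sigma^2\,\mathbb E(\theta^T\eta)^4\le3\sigma^2/n^2 .$$
Hence $|\mathbb E[b^T\mathbf e]|\le\sqrt3\,\sigma(\mathbb E\|b\|^2)^{1/2}$.

*Off-diagonal terms.* For $n\ge2$, let $(\theta_1,\theta_2)$ and $(\eta_1,\eta_2)$ be independent uniform orthonormal pairs, and let $J=(\theta_i^T\eta_j)$. The last sum equals $n(n-1)\,\mathbb E\operatorname{tr}(NY')$, where
$$Y'=\mathbb E_\theta[\theta_1\theta_2^Tf(Z^T\theta_1)f(Z^T\theta_2)].$$
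Apply the fact to $f\otimes f$ with $k=6$:
$$\mathbb E\|Y'\|_F^2\le\sigma^4\,\mathbb E\big[|J_{11}J_{22}|\,\|J\|^6\big]\le\tfrac12\sigma^4\,\mathbb E\|J\|_F^8\le3072\,\sigma^4/n^4 .$$
The last step uses that each squared column norm of $J$ has fourth moment $384/(n(n+2)(n+4)(n+6))$. The sum is thus at most $56\,\sigma^2\mathcal F$ in absolute value.

Finally, $\mathcal F^2\le\Lambda\,\mathbb E\operatorname{tr}N$ and $\mathbb E\|b\|^2\le\Lambda\,\mathbb E\|d\|^2$. Therefore
$$|\varepsilon_S-\varepsilon_S^{\rm lin}|\le\sigma\sqrt\Lambda\Big(58\kappa\sqrt{\sigma^2\,\mathbb E\operatorname{tr}N}+2\sqrt3\sqrt{\mathbb E\|d\|^2}\Big)\le60\,\kappa\sigma\sqrt{\Lambda\,\varepsilon_S^{\rm lin}} .$$
The claim follows from $|\sqrt x-\sqrt{x'}|\sqrt{x'}\le|x-x'|$. ∎

### E. Proof of Theorem 3

Let $G=(\bar A^T\bar A+\lambda I)^{-1}$ and $Y=\lambda G$. In trace form, [1, Theorem 2] states that
$$\varepsilon_S^{\rm lin}=\frac{p_S\sigma^2}{\bar p}\mu_2+\frac{\|x_S\|^2}{\bar p(\bar p+2)}\,\mathbb E\Big[(p_S+2)\operatorname{tr}Y^2+\frac{p_F}{\bar p-1}\big((\operatorname{tr}Y)^2-\operatorname{tr}Y^2\big)\Big].$$
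With $U(\lambda)=\mathbb E[(\operatorname{tr}Y)^2+\operatorname{tr}Y^2]$, the expectation equals
$$\frac{(p_S(\bar p+1)-2)\,\mathbb E\operatorname{tr}Y^2+p_FU}{\bar p-1}.$$
Gaussian integration by parts in the entries of $\bar A$ gives
$$\mu_1=\mathbb E\operatorname{tr}(\bar AG\bar A^T)=\mathbb E\big[n\operatorname{tr}G-\operatorname{tr}(\bar AG\bar A^T)\operatorname{tr}G-\operatorname{tr}(\bar AG^2\bar A^T)\big].$$
Multiplying by $\lambda$ yields $U=\lambda\mu_1-(n-\bar p-1)(\bar p-\mu_1)$. Since $\mu_k'=-k\mu_{k+1}$, we get $U'=g$. Every eigenvalue of $Y$ is non-decreasing in $\lambda$, so $g\ge0$. Using also $(\mathbb E\operatorname{tr}Y^2)'=2\lambda\mu_3$, we obtain
$$\frac{d\varepsilon_S^{\rm lin}}{d\lambda}=\frac{2\|x_S\|^2\mu_3}{\bar p}\big(\Psi(\lambda)-\lambda_0\big).\tag{10}$$

*Monotonicity.* The Cauchy–Schwarz inequality gives $\mu_k^2\le\mu_{k-1}\mu_{k+1}$. Hence
$$\Big(\frac g{\mu_2}\Big)'=2\Big(\frac{\mu_1\mu_3}{\mu_2^2}-1\Big)\ge0,\qquad \Big(\frac{\mu_2}{\mu_3}\Big)'=\frac{3\mu_2\mu_4}{\mu_3^2}-2\ge1 .$$
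Thus $g/\mu_3$ is a product of non-negative, non-decreasing functions. Since $p_S(\bar p+1)>2$, the function $\Psi$ is strictly increasing and unbounded.

*The limit at zero.* Let $k=\min(n,\bar p)$, $\nu=|n-\bar p|$ and $V\sim W_k(m)$. As $\lambda\downarrow0$, we have $\mu_1\to k$, $\mu_2\to\mathbb E\operatorname{tr}V^{-1}$ and $\mu_3\to\mathbb E\operatorname{tr}V^{-2}$.

If $\nu\le3$, the last limit is infinite, because $(V^{-1})_{11}\sim1/\chi^2_{\nu+1}$. Since $\mu_2^2\le k\mu_3$, it follows that $g/\mu_3\to0$.

If $\nu\ge4$, the inverse Wishart moments [17] are
$$\mathbb E\operatorname{tr}V^{-1}=\frac k{\nu-1},\qquad \mathbb E\operatorname{tr}V^{-2}=\frac{k(m-1)}{\nu(\nu-1)(\nu-3)}.$$
For $n>\bar p$ they give $g\to0$. For $\bar p>n$ they give $g/(2\mu_3)\to\nu^2(\nu-3)/(\bar p-1)$. In all cases, $\Psi(0+)=\Psi_0$.

Lastly, $\varepsilon_S^{\rm lin}(\lambda)\to\varepsilon_S^{\rm lin}(0)\in(0,\infty]$ as $\lambda\downarrow0$, by monotone convergence for the noise term and dominated convergence for the signal term. The theorem now follows from (10). ∎

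### F. Proof of Lemma 1

Write $v_i=V_{ii}$, $w=V_{12}$ and
$$D=\det(\Gamma+V)=k_1k_2+k_1v_2+k_2v_1+\det V .$$
Then $G_{12}=-w/D$, $G_{11}G_{22}=1/D+w^2/D^2$ and $\mathsf d(G)=(k_2-k_1+v_2-v_1)/D$.

Conjugating $V$ by a rotation preserves its law and its determinant. The derivative along this action is
$$\dot v_1=2w,\quad \dot v_2=-2w,\quad \dot w=v_2-v_1,\quad \dot D=-2(k_1-k_2)w .$$
Differentiating the means of $w/D$ and $w\det V/D^2$, which is justified by $D\ge k_1k_2$, gives
$$\mathbb E\frac{v_1-v_2}D=2(k_1-k_2)\,\mathbb E\frac{w^2}{D^2},\tag{11}$$
$$\mathbb E\frac{(v_1-v_2)\det V}{D^2}=4(k_1-k_2)\,\mathbb E\frac{w^2\det V}{D^3}.\tag{12}$$
The two integrands in (4) differ by
$$(k_1-k_2)(G_{11}G_{22}+G_{12}^2)+\mathsf d(G)=\frac{2(k_1-k_2)w^2}{D^2}-\frac{v_1-v_2}D .$$
Hence (11) proves (4).

The density of $V$ is proportional to $(\det V)^{(\nu-3)/2}e^{-(v_1+v_2)/2}$. The function $(\det V)^{(\nu-1)/2}w/D^2$ vanishes at $w=\pm\sqrt{v_1v_2}$. Integrating its derivative in $w$ gives
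$$(\nu-1)\,\mathbb E\frac{w^2}{D^2}=\mathbb E\Big[\det V\Big(\frac1{D^2}+\frac{4w^2}{D^3}\Big)\Big].$$
Multiply by $k_1-k_2$ and use (12). Since $\det V/D=\det(I-G\Gamma)$, the result is (5). ∎

### G. Proof of Lemma 2

Let $\alpha=(m-3)/2$. The density of $c$ is proportional to $(1-c^2)^\alpha$, and $\mathbb E(1-c)^{-2}=(m-2)/(m-5)\le4$. By the Funk–Hecke theorem [18, Ch. 2], an integrable kernel $F(c)$ acts on harmonics of degree $\ell$ as multiplication by $\mathbb E[F(c)P_\ell(c)]$. The polynomials $P_\ell$ satisfy Rodrigues' formula
$$P_\ell(c)(1-c^2)^\alpha=\frac{(-1)^\ell}{2^\ell(\alpha+1)_\ell}\,\frac{d^\ell}{dc^\ell}(1-c^2)^{\alpha+\ell},$$
where $(x)_\ell$ is the rising factorial. For $i\in\{1,2\}$, integrate by parts $\ell$ times. The boundary terms vanish since $\alpha>1$, and the remaining beta integral gives
$$\mathbb E\big[(1-c)^{-i}P_\ell(c)\big]=\frac{(i)_\ell}{(m-1-i)_\ell}\,\mathbb E(1-c)^{-i}.$$
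This is non-increasing in $\ell$, and it is $O(m^{-\ell})$ for $\ell\le3$. The eigenvalues of $(1+c)^{-i}$ differ only in sign. Each $F_j$ is a fixed linear combination of these four kernels, which proves (i).

Each $F_j$ has non-negative Taylor coefficients, and each $c^k\,u_1^TQu_2$ is a positive semidefinite kernel. Hence $\langle F_j\,u_1^TQu_2;\psi,\psi\rangle\ge0$, where termwise integration is justified by $\mathbb EF_0<\infty$. The same holds for $I-Q$, and the two forms sum to $\langle F_{j+1};\psi,\psi\rangle$. This proves (ii). ∎
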